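# Exact Tests of Collective Sufficient Richness for Multisine and Stop-and-Go Motions of Revolute Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative adaptive controllers identify inertial parameters when the motions of the team are collectively sufficiently rich. This paper determines exactly when that happens, for broad classes of motions of rigid serial revolute arms under gravity.

For a common load, the test is that the angular velocities of the load, pooled over the team, persistently span three dimensions. It holds for all joint-space multisines along which each Jacobian attains rank six. It also holds for all uniformly smooth motions that stop regularly and stay away from singularities.

We then let all $n$ links of an arm be unknown, and consider multisines in which no two links keep a fixed relative orientation. Such a motion misses at most one base parameter, given explicitly, regardless of resonances between the joints. For arms with parallel consecutive axes, this requires either a simple side condition or the exclusion of at most $2(n-1)$ playback speeds.

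Finally, we find a sharp threshold for learning quickly. For rich periodic motions of this kind that are straight or pass through rest, seven generic torque filters, distributed over identical arms in any way, give a gradient convergence rate that grows linearly with the gain. With six filters the rate tends to zero, provided $n\ge7$ and the first two axes are not parallel.

## I. Introduction

Robots that share a model can learn what none of them could learn alone. Wensing and Slotine [1] made this precise for the adaptive controller of Slotine and Li [2]. They showed that a team identifies a common load if its regressors are *collectively* sufficiently rich, a condition also studied in [3]. The condition concerns a large matrix that depends nonlinearly on the motion, so it does not tell a designer what the robots should do. Even for one arm, excitation is still described as the major obstacle to parameter convergence [4].

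This paper asks which motions satisfy the condition. For linear plants, Boyd and Sastry [5] answered the question by counting spectral lines. We give answers of similar exactness for manipulators. They turn out to involve rotations, and the number of frequencies plays no role.

Several lines of earlier work come close. Lin and Kanellakopoulos [6] showed, for output-feedback and strict-feedback systems, that nonlinearities reduce the number of sinusoids required. Rank and observability conditions for excitation are known for autonomous systems [7] and for a single rigid body [8]. In robotics, the *base parameters*, which are those identifiable from the totality of all motions, are well understood [9]–[11]. Particular exciting motions are obtained from sequences of special test moves [12], or are optimized and checked numerically [13], [14]. The results below instead decide richness for every member of a class of motions, including its resonant members.

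There are three results.

1. In the common-load setting of [1], and for the motions listed in the abstract, the $10\times10$ excitation condition is equivalent to a $3\times3$ condition on angular velocity (Theorem 1).
2. For entire arms, we compute the unexcited parameters of multisines in which no two links keep a fixed relative orientation (Theorem 2). For example, if no consecutive axes are parallel, a multisine that moves every joint is sufficiently rich **if and only if** $q_2+q_1\cos\vartheta$ is not constant, where $\vartheta$ is the angle between the first two axes.
3. The benefit of filter banks, suggested in [1], has a sharp threshold (Theorem 3). Under the hypotheses stated there, seven filters are enough for any number of joints, and six are not enough for long arms. By comparison, general regressor extension [15] uses a number of filters that grows with the number of parameters.

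Section II fixes the model, and Section III develops the main tool. Sections IV and V treat a common load and entire arms. Section VI turns to composite adaptation, and Section VII gives examples.

## II. Preliminaries

### A. Manipulator Model: Setup

An *arm* is a rigid, frictionless serial chain with $n$ revolute joints and a fixed base, counted as link 0. Its kinematics are known, consecutive joint axes are distinct lines, and the gravitational acceleration $g\in\mathbb R^3$ is nonzero.

The frame of link $j$ has its origin $p_j$ on axis $j$ and is parallel to the base frame at $q=0$. Let $b_j$ be the unit direction of axis $j$ in this frame, with signs chosen so that $b_j\cdot b_{j+1}\ge0$. Writing $[b]x=b\times x$, the orientation and body angular velocity of link $j$ are
$$
R_j=e^{q_1[b_1]}\cdots e^{q_j[b_j]},\qquad [\omega_j]=R_j^T\dot R_j .
$$

A body has ten inertial parameters: its mass $m$, first moment $h$, and symmetric inertia matrix $I$. Moving it with pose $(p,R)$ requires the following force and moment about $p$:
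$$
F=m(\ddot p-g)+\frac{d^2}{dt^2}(Rh),\qquad
M=\frac{d}{dt}(RI\omega)+(Rh)\times(\ddot p-g). \tag{1}
$$
Joint torques are therefore linear in the vector $a$ of unknown parameters, with regressor $Y(t)$ along the desired motion. We apply these formulas to parameter *errors*, so no positivity is imposed on $(m,h,I)$. The identity matrix is written $\mathbf 1$.

### B. Collective Sufficient Richness

**Definition 1 (Collective Excitation [1]).** Matrices $Y_1(t),\dots,Y_N(t)$ are *collectively persistently exciting* if there are $T,\alpha>0$ such that
$$
\sum_{r=1}^N\int_t^{t+T}Y_r^TY_r\,d\tau\ \ge\ \alpha\mathbf 1\qquad\text{for all }t .
$$

The centralized controller of [1] uses the update $\dot{\hat a}=-P\sum_rY_r^Ts_r$, where $s_r$ is the sliding variable of robot $r$ and the regressors are evaluated online. Suppose the desired positions, velocities and accelerations are bounded, and the accelerations are uniformly continuous. Then collective persistency of excitation along the desired motions implies $\tilde a=\hat a-a\to0$ [1, Theorem 2 and Remark 2]. See [17, Proposition 7] for the underlying single-robot result.

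**Definition 2 (Admissible Motion).** A *multisine* is a constant plus a finite sum of vector sinusoids, with arbitrary frequencies, amplitudes and phases. A joint motion $q(t)$, $t\in\mathbb R$, is *admissible* if it is a multisine, or a polynomial with $\dot q=\ddot q=0$ at some instant.

The *blind space* of an admissible motion is
$$
\mathcal B=\{a:\ Y(t)a\equiv0\}.
$$
By analyticity, it is enough that $Ya$ vanish on an interval. A team is *collectively sufficiently rich* if its blind spaces intersect only in $0$.

For multisines this agrees with Definition 1. Indeed, $\sum_rY_r^TY_r$ is almost periodic, so its window averages converge uniformly to its mean. A nonnegative almost periodic function with zero mean vanishes identically.

## III. Separation of Signals by Weight

Fix an admissible motion. For a multisine, let $\mathcal A$ be the algebra of finite sums $\sum_lC_le^{\mathrm i\Omega_lt}$ with real $\Omega_l$, and let $\deg$ be the largest signed frequency present. For a polynomial, let $\mathcal A=\mathbb C[t]$ with the usual degree. In both cases degrees add under multiplication and do not increase under differentiation.

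We use three facts. In them, $\theta$ is any nonconstant real linear combination of the joint angles, and $f\in\mathcal A$.

- **(F1)** A constant linear combination of $\dot q_1,\dots,\dot q_n$ is zero. This is because the velocities have zero mean or a common zero.
- **(F2)** The function $\dot\theta$ has positive degree and a real zero. Comparing orders of vanishing at that zero gives $\ddot\theta+f\dot\theta\not\equiv0$.
- **(F3)** For a multisine and $C\in\mathbb C$, the function $C\ddot\theta+f\dot\theta$ is never a nonzero constant. To see this, evaluate it at a local maximum and at a local minimum of $\theta$.

The next lemma is an elementary case of Borel's theorem on exponentials [18].

**Lemma 1 (Independence).** *Let $\kappa_1,\dots,\kappa_k$ be real linear combinations of the joint angles with nonconstant pairwise differences. If $\sum_lf_le^{\mathrm i\kappa_l}\equiv0$ with $f_l\in\mathcal A$, then every $f_l=0$.*

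*Proof.* Take a shortest relation with nonzero coefficients. It has at least two terms, and after dividing by $e^{\mathrm i\kappa_1}$ we may assume $\kappa_1=0$. Differentiating and eliminating the first term gives
$$
\sum_{l\ge2}\big(f_1\dot f_l-\dot f_1f_l+\mathrm i\dot\kappa_lf_1f_l\big)e^{\mathrm i\kappa_l}=0 .
$$
In each coefficient the last summand has strictly the largest degree, by (F2). This is a shorter relation with nonzero coefficients, a contradiction. ∎

Let $S$ be the span of the velocities $\dot q(t)$. Choose $v\in S$ such that $k\cdot v\ne0$ for every $k\in\mathbb Z^n$ with $k\cdot q(t)$ nonconstant. Only countably many proper subspaces are excluded, so such $v$ are dense in $S$.

A *signal* is a finite sum of terms $f(t)e^{\mathrm ik\cdot q(t)}$ with $f\in\mathcal A$ and $k\in\mathbb Z^n$. We call $f$ the *coefficient* and $k\cdot v$ the *weight* of the term. Link poses, velocities, energies and torques are all signals.

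Terms of equal weight have exponents that differ by a constant, so they merge into one term. By Lemma 1, **every identity between signals holds separately at each weight**. Weights add in products and are preserved by differentiation. The *top term* of a signal is its nonzero term of largest weight.

## IV. Collective Sufficient Richness for a Common Load

### A. Setup

As in [1], $N$ possibly different arms carry copies of one object, and only its parameters $a=(m,h,I)$ are unknown. Fix a frame on the object. Let $\omega_r$ be the angular velocity of copy $r$ in that frame, and let $J_r$ be its Jacobian. Then $Y_ra=J_r^T(F_r,M_r)$, with the wrench given by (1).

Call a motion *stop-and-go* if $\dot q$ and $\ddot q$ are bounded, $\ddot q$ is uniformly continuous, and $\dot q$ vanishes at least once in every interval of some fixed length $T_0$. No analyticity or periodicity is required. Smooth pick-and-place cycles are examples.

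### B. Analysis

**Theorem 1 (Rotation Test for a Common Load).** *Assume one of the following.*

1. *Every robot follows a multisine, and each $J_r$ has rank six at some instant.*
2. *Every robot follows a stop-and-go motion, and each $J_rJ_r^T$ is uniformly positive definite.*

*Then $\{Y_1,\dots,Y_N\}$ is collectively persistently exciting if and only if $\{\omega_1^T,\dots,\omega_N^T\}$ is. In case 1, this means that the vectors $\omega_r(t)$, over all $r$ and $t$, span $\mathbb R^3$.*

*Proof. Necessity.* Suppose the angular velocities are not collectively persistently exciting, and fix any $T$. There are times $t_k$ and unit vectors $c_k$ with
$$
\sum_r\int_{t_k}^{t_k+T}(c_k\cdot\omega_r)^2\,d\tau\to0 .
$$
The functions $c_k\cdot\omega_r(t_k+\cdot)$ are bounded and have bounded, equicontinuous derivatives. By the Arzelà–Ascoli theorem they tend to zero in $C^1[0,T]$.

For the parameters $(0,0,c_kc_k^T)$, equation (1) gives $F_r=0$ and $M_r=\frac d{dt}\big((c_k\cdot\omega_r)R_rc_k\big)$. This moment tends to zero uniformly on the windows. Hence Definition 1 fails for every $T$.

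*Sufficiency in case 1.* Let $(m,h,I)$ be blind for every robot. Each wrench vanishes on an interval where $J_r$ has rank six, and hence for all time by analyticity.

The force equation reads $\frac{d^2}{dt^2}(mp_r+R_rh)=mg$. Since $mp_r+R_rh$ is bounded, $m=0$ and $R_rh$ is constant. Thus $\omega_r\times h\equiv0$ for every $r$, which forces $h=0$.

The moment equation now says that $R_rI\omega_r$ is a constant vector $\Lambda_r$, so
$$
I\omega_r=R_r^T\Lambda_r .
$$
At each weight, the coefficient on the left is linear in the joint velocities and the coefficient on the right is constant. Both vanish by (F1). Therefore $I\omega_r\equiv0$ for every $r$, and $I=0$.

*Sufficiency in case 2.* Choose $T\ge3T_0$ and $\beta>0$ with $\sum_r\int_t^{t+T}\omega_r\omega_r^T\,d\tau\ge\beta\mathbf 1$ for all $t$. Fix a window and put $\varepsilon^2=\sum_r\int_t^{t+T}|Y_ra|^2d\tau$. Below, $C$ denotes constants independent of $t$ and $a$.

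The Jacobian bound gives $\int_t^{t+T}(|F_r|+|M_r|)\,d\tau\le C\varepsilon$. Each robot has two stops in the window at least $T_0$ apart. Integrating the force between them gives $|m|\le C\varepsilon$.

Integrating the force from a stop to an arbitrary time then gives $|\omega_r\times h|\le C\varepsilon$ throughout the window. For a unit vector $e\perp h$ we have $|\omega_r\times h|\ge|h|\,|e\cdot\omega_r|$. Hence $\beta|h|^2\le C\varepsilon^2$.

Finally, integrating the moment from a stop gives $|I\omega_r|\le C\varepsilon$, so $\beta\operatorname{tr}(I^2)\le C\varepsilon^2$. Thus $|a|\le C\varepsilon$, which is Definition 1. ∎

**Corollary 1 (Parameter Convergence for Multisine Teams).** *In case 1, the centralized controller of [1] identifies the load from every initial condition if and only if the pooled angular velocities span $\mathbb R^3$. Any team that succeeds contains a successful subteam of at most three robots.*

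*Proof.* Sufficiency follows from Section II-B. If $a_0\ne0$ is blind for every robot, then perfect tracking with $\tilde a\equiv a_0$ is a closed-loop solution. The last claim holds because three vectors suffice to span $\mathbb R^3$. ∎

**Remark 1.** Some restriction on the motions is needed. Turn the two outer joints of a bent spherical wrist at equal constant rates. The angular velocity of the load spans $\mathbb R^3$. However, this motion is a torque-free precession for a suitable nonzero axisymmetric $I$, which is therefore not excited.

## V. Collective Sufficient Richness for Entire Arms

### A. Setup

Now let every link be unknown. The problem is harder, because each joint reveals only one component of the wrench it transmits.

A *run* is a maximal set of consecutive joints with parallel axes. Let the first run consist of joints $1,\dots,n_1$.

We use the standard reduction to base parameters [10], [11]. Signed masses on axis $j$ realize any $m$, any $h\parallel b_j$, and any multiple of $\mathbf 1-b_jb_j^T$. They can be reassigned to link $j-1$ without changing the dynamics. Doing so for $j=n,\dots,1$, we may assume
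$$
m_j=0,\qquad h_j\perp b_j,\qquad \operatorname{tr}I_j=b_j^TI_jb_j. \tag{2}
$$
This leaves seven parameters per link. In the first run $\omega_j\parallel b_j$, so we may take $I_j=\mu_jb_jb_j^T$, leaving three. If $b_1\parallel g$, then $h_1$ has no effect and is dropped.

Let $a=(a_1,\dots,a_n)\in\mathbb R^d$ collect what remains. When $n_1=1$, the dimension $d$ is $7n-4$ or $7n-6$.

By (1), the torque at joint $j$ equals $y_ja_j$ plus terms linear in $a_{j+1},\dots,a_n$. Omitting the index $j$ on the right and writing $u=b\times h$,
$$
y_ja_j=\rho+(Ru)\cdot(\ddot p-g),\qquad \rho=b\cdot(I\dot\omega+\omega\times I\omega). \tag{3}
$$

**Definition 3 (Articulation and Spin).** A motion is *articulated* if $q_k+\dots+q_j$ is nonconstant whenever $k\le j$ lie in the same run. Link $j$ *spins* if $b_j\cdot\omega_j\not\equiv0$. Its *flywheel* is the parameter vector with $I_j=b_jb_j^T$ and all other entries zero.

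By Lemma 2 below, an admissible motion is articulated exactly when no two links, including the base, keep a fixed relative orientation. By (1), the flywheel of a link that does not spin is blind. The goal is to show that nothing else is.

### B. Analysis: Products of Rotations

Along an admissible articulated motion, grouping the joints by runs writes each link orientation as
$$
R=E_1\cdots E_\ell,\qquad E_k=e^{\phi_k[c_k]}. \tag{4}
$$
Here each $\phi_k$ is nonconstant, and consecutive unit vectors $c_k$ are not parallel. Changing the signs of $c_k$ and $\phi_k$ together, we may assume that $e^{\mathrm i\phi_k}$ has weight $\delta_k>0$.

Choose $\eta_k\in\mathbb C^3$ with $c_k\times\eta_k=\mathrm i\eta_k$ and $\bar\eta_k^T\eta_k=1$. Then $\eta_k$ is *isotropic*, meaning $\eta_k^T\eta_k=0$, and
$$
E_k=c_kc_k^T+e^{\mathrm i\phi_k}\eta_k\bar\eta_k^T+e^{-\mathrm i\phi_k}\bar\eta_k\eta_k^T. \tag{5}
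$$
Studying a chain through such isotropic terms is related to the theory of bonds for closed linkages [16].

**Lemma 2 (Top Terms Do Not Cancel).** *For $k\le l$, the top term of $E_k\cdots E_l$ is*
$$
Ce^{\mathrm i(\phi_k+\dots+\phi_l)}\eta_k\bar\eta_l^T,\qquad C\ne0 .
$$
*Moreover, let $u\in\mathbb R^3$ be nonzero. If $\ell\ge3$, or if $\ell=2$ and $u\perp c_2$, then the top term of $g\cdot Ru$ has positive weight and a constant coefficient.*

*Proof.* Two isotropic vectors in $\mathbb C^3$ with zero bilinear product are proportional. Their real and imaginary parts then span the same plane. Since $c_k^\perp\ne c_{k+1}^\perp$, both $\bar\eta_k^T\eta_{k+1}$ and $\bar\eta_k^T\bar\eta_{k+1}$ are nonzero. Multiplying the top terms in (5) proves the first claim.

For real $x$, the product $x^T\eta_k$ vanishes only if $x\parallel c_k$. In $g^TE_1\cdots E_\ell u$, delete $E_1$ if $g\parallel c_1$, and delete $E_\ell$ if $u\parallel c_\ell$. At least one factor remains, and $g$ and $u$ are not parallel to the respective end axes. The second claim follows from the first. ∎

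**Lemma 3 (Rotational Torque).** *Let $R$ have the form (4). Let $b$ be a unit vector and $I$ a symmetric matrix with $\operatorname{tr}I=b^TIb$. Assume one of the following:*

- *$\ell\ge3$ and $I\ne0$;*
- *$\ell=2$, $b=\pm c_2$, and $I$ is not a multiple of $bb^T$.*

*Then $\rho$ in (3) has a top term of positive weight. Its coefficient has the form $C\ddot\phi_1+f\dot\phi_1$, with $C\in\mathbb C$ and $f\in\mathcal A$.*

*Proof.* Write $\rho=\frac d{dt}\big((Ib)\cdot\omega\big)+Q(\omega)$, where $Q(x)=(b\times x)\cdot Ix$ is a traceless quadratic form.

If $Ib=0$ and $Q=0$, then every vector in $b^\perp$ is an eigenvector of $I$, and the trace condition gives $I=0$. So for $I\neq0$, at least one of $Ib$ and $Q$ is nonzero.

Use the coordinates $w=\eta_\ell^T\omega$ and $\xi=c_\ell^T\omega$. There are constants such that
$$
(Ib)\cdot\omega=2\operatorname{Re}(B_1w)+B_0\xi,\qquad
Q(\omega)=2\operatorname{Re}(A_2w^2+A_1\xi w)+A_0(\xi^2-w\bar w).
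$$
Also, $\omega=\sum_k\dot\phi_k(E_{k+1}\cdots E_\ell)^Tc_k$.

*Case $\ell\ge3$.* Put $\psi=\phi_2+\dots+\phi_{\ell-1}$ and $\zeta=\bar\eta_{\ell-1}$. The top terms of $w$, $\xi$ and $\bar w$ come from $k=1$. By Lemma 2, they are $C\dot\phi_1e^{\mathrm i\psi}$, with $C\neq0$, multiplied respectively by
$$
(\zeta^T\eta_\ell)e^{\mathrm i\phi_\ell},\qquad \zeta^Tc_\ell,\qquad(\zeta^T\bar\eta_\ell)e^{-\mathrm i\phi_\ell}.
$$
All three factors are nonzero. Isotropy of $\zeta$ gives
$$
(\zeta^Tc_\ell)^2+2(\zeta^T\eta_\ell)(\zeta^T\bar\eta_\ell)=0 ,
$$
so the top term of $\xi^2-w\bar w$ is $3/2$ times that of $\xi^2$.

It follows that $w^2$, $\xi w$, $\xi^2-w\bar w$, $\xi\bar w$, $\bar w^2$ have strictly decreasing top weights, of which the first three are positive. If $Q\ne0$, the top term of $Q(\omega)$ thus has positive weight and a coefficient proportional to $\dot\phi_1^2$.

Similarly, if $Ib\ne0$, the top term of $(Ib)\cdot\omega$ has the form $C\dot\phi_1e^{\mathrm i\kappa}$ and positive weight. Its derivative has coefficient $C(\ddot\phi_1+\mathrm i\dot\kappa\dot\phi_1)$. By (F2), this is nonzero and cannot cancel a multiple of $\dot\phi_1^2$. The claim follows.

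*Case $\ell=2$.* Here $w=C\dot\phi_1e^{\mathrm i\phi_2}$ with $C\ne0$, and $\xi\in\mathcal A$. The terms of $\rho$ of positive weight are
$$
A_2C^2\dot\phi_1^2e^{2\mathrm i\phi_2}\qquad\text{and}\qquad
C\big[B_1(\ddot\phi_1+\mathrm i\dot\phi_1\dot\phi_2)+A_1\xi\dot\phi_1\big]e^{\mathrm i\phi_2}.
$$
Both have the required form. If both vanish, then $A_2=B_1=0$ by (F2).

In that event $Ib=\mu b$ for some $\mu$. The form $Q$ then does not depend on $\xi$, so $A_1=A_0=0$. The matrix $I-\mu bb^T$ annihilates $b$ and has $Q=0$, so it is zero. This was excluded. ∎

The proof also shows that all links beyond the second run spin. Links of the first run spin by articulation. A link $j$ of the second run fails to spin exactly when
$$
(b_1\cdot b_j)(q_1+\dots+q_{n_1})+q_{n_1+1}+\dots+q_j\quad\text{is constant.} \tag{6}
$$
By articulation, (6) holds for at most one $j$, and for none if $b_1\perp b_j$.

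### C. Analysis: The First Run

**Lemma 4 (Planar Links).** *Along an admissible articulated motion, if $j\le n_1$ and $y_ja_j\equiv0$, then $a_j=0$.*

*Proof.* Put $\theta_0=0$ and $\theta_k=q_1+\dots+q_k$. For $k\le j$, these angles have nonconstant pairwise differences.

Identify $b_1^\perp$ with $\mathbb C$. The projection of $p_j$ is a constant plus $\sum_{k=1}^{j-1}l_ke^{\mathrm i\theta_k}$, with every $l_k\ne0$. Thus (3) becomes
$$
\mu_j\ddot\theta_j+\operatorname{Re}\sum_{k=0}^{j-1}\bar uZ_ke^{\mathrm i(\theta_k-\theta_j)}=0,
$$
where $Z_0$ is the projection of $-g$, and $Z_k=l_k(\mathrm i\ddot\theta_k-\dot\theta_k^2)$ for $k\ge1$.

Suppose $u\ne0$. If $j=1$, then $Z_0\ne0$, since otherwise $h_1$ was dropped. This contradicts Lemma 1.

If $j\ge2$, the term $k=1$ has a nonzero weight that no other term of the sum shares. It must cancel the conjugate of a single term $k$, for which $\theta_1+\theta_k-2\theta_j$ is constant. Since $Z_1$ is nonconstant, $k\ne0$. Hence, for some complex $\lambda\ne0$,
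$$
\mathrm i\ddot\theta_1-\dot\theta_1^2=\lambda(-\mathrm i\ddot\theta_k-\dot\theta_k^2).
$$
In particular $\deg\dot\theta_1=\deg\dot\theta_k$. Comparing degrees in the imaginary part shows that $\lambda$ is real. Then $\ddot\theta_1=-\lambda\ddot\theta_k$, so $\dot\theta_1=-\lambda\dot\theta_k$ by (F1).

The real part gives $\lambda^2=\lambda$, so $\lambda=1$. Thus $\theta_1+\theta_k$ is constant, and so is $\theta_j$. This is a contradiction.

Therefore $u=0$. Finally, $\mu_j\ddot\theta_j=0$ gives $\mu_j=0$ by (F1). ∎

### D. Analysis: Separating Gravity

For the remaining links, we must show that inertial torques cannot cancel the gravity term in (3). For $v\in\mathbb R^n$, define
$$
D_j(v)=\sum_{\text{runs}}\ \Big|\sum_{k\text{ in the run},\ k\le j}v_k\Big| .
$$
Any one of the following conditions suffices.

- **(a)** The motion is a multisine along a straight line in joint space.
- **(b)** The motion passes through rest: $\dot q=\ddot q=0$ at some instant.
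- **(c)** The motion is a multisine, and $D_1(v),\dots,D_n(v)$ are distinct for some $v\in S$.

Admissible polynomials always satisfy (b). Articulated multisines always satisfy (c) if no consecutive axes are parallel, since then $D_j=|v_1|+\dots+|v_j|$.

**Lemma 5 (First Moments).** *Let $q$ be admissible and articulated, and let $j>n_1$.*

1. *Under (a) or (b), $y_ja_j\equiv0$ implies $h_j=0$.*
2. *Under (c), $a\in\mathcal B$ implies $h_j=0$.*
3. *If $q$ is a multisine, the implication in part 1 holds along $q(\nu t)$ for all but at most two values of $\nu>0$, with no side condition.*

*Proof.* 1) Suppose $u\ne0$, and consider (3) at the top weight of $g\cdot Ru$. By Lemma 2, a linear form in $\ddot q$ plus a quadratic form in $\dot q$ equals a nonzero constant. Under (b), this fails at the instant of rest. Under (a), the expression is a combination of $\ddot\sigma$ and $\dot\sigma^2$, where $\sigma$ is the coordinate along the line. This contradicts (F3).

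2) Condition (c) is open in $v$, so we may choose the vector defining the weights to satisfy it. Let $K$ and $U$ be the kinetic and potential energies for the parameters $a$, and put $\pi=v\cdot\partial K/\partial\dot q$. Since all torques vanish,
$$
K+U=\text{const},\qquad \dot\pi=v\cdot\partial_q(K-U).
$$
The operator $v\cdot\partial_q$ multiplies terms of weight $\delta$ by $\mathrm i\delta$. At a weight $\delta\ne0$, write the terms of $\pi$ and $U$ as $fe^{\mathrm i\kappa}$ and $Ce^{\mathrm i\kappa}$, with $C$ constant. The two identities give
$$
\dot f+\mathrm i\dot\kappa f=-2\mathrm i\delta C .
$$
Suppose $f\ne0$, with extreme frequencies $\Omega_-\le\Omega_+$. The left side then contains the two distinct frequencies $\Omega_++\deg\dot\kappa$ and $\Omega_--\deg\dot\kappa$, so it is not constant. Hence $f=0$ and $C=0$. It follows that $U=-\sum_kg\cdot R_kh_k$ is constant.

If $b_1$ is not parallel to $g$, Lemma 2 shows that each summand with $h_k\ne0$ has top weight $D_k(v)$. If $b_1\parallel g$, the summands of the first run vanish, and each other summand with $h_k\neq0$ has top weight $D_k(v)-D_{n_1}(v)$. In both cases these weights are positive and distinct, so the largest cannot cancel. Thus $h_k=0$ for all $k>n_1$.

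3) Along $q(\nu t)$, after rescaling time, the equation $y_ja_j=0$ reads
$$
\nu^2\big(\rho+(Ru)\cdot\ddot p\big)=g\cdot Ru. \tag{7}
$$
Let $\mathcal R$ be the real vector space of signals $\rho$ obtained as $I$ varies. By Lemma 3 and (F3), each element of $\mathcal R$ either lies in $\mathcal A$ or has a top term with a nonconstant coefficient. By Lemma 2, the map $u\mapsto g\cdot Ru$ on $b^\perp$ is therefore injective modulo $\mathcal R$.

Reduce (7) modulo $\mathcal R$ and apply a left inverse of this map. The result is $\nu^2Au=u$, for a $2\times2$ matrix $A$ independent of $\nu$. At most two positive values of $\nu$ admit $u\ne0$. ∎

### E. Collective Sufficient Richness

**Theorem 2 (Blind Space of an Articulated Motion).** *Let $q$ be admissible and articulated, and suppose that (a), (b) or (c) holds. Then $\mathcal B=\{0\}$, unless (6) holds for a link of the second run. In that case, $\mathcal B$ is the line spanned by the flywheel of that link.*

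*For every articulated multisine, with no side condition, the same conclusion holds along $q(\nu t)$ for all but at most $2(n-1)$ values of $\nu>0$.*

*Consequently, a team of identical arms performing such motions is collectively sufficiently rich if and only if each link spins on at least one robot.*

*Proof.* Let $a\in\mathcal B$. If some link $k$ does not spin, subtract a multiple of its flywheel, which is blind, so that $b_k^TI_kb_k=0$. Suppose the remainder is nonzero, and let $j$ be the largest index with $a_j\ne0$. Then $y_ja_j\equiv0$.

Lemma 4 gives $j>n_1$. Lemma 5 gives $h_j=0$, so $\rho\equiv0$. By Lemma 3, link $j$ lies in the second run and $I_j=\mu b_jb_j^T$ with $\mu\ne0$.

Now $\rho=\mu\frac d{dt}(b_j\cdot\omega_j)$, so link $j$ does not spin, by (F1). This contradicts the normalization in the first step. ∎

**Remark 2.** Under (a) or (b), the argument uses only the torque at joint $j$. It therefore shows that the entries of $y_j$ are linearly independent functions of time whenever link $j$ spins.

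**Remark 3.** For $\ell\ge3$, Lemmas 2 and 3 allow arbitrary directions $b$ and $u$, so they also cover locked joints. Suppose axis 2 is parallel to neither axis 1 nor axis 3. Under (a) or (b), the same proof gives the same blind space when joints 1, 2 and 3 move and all later joints are locked at arbitrary angles.

## VI. Extensions to Composite Adaptation

### A. Setup

By Theorem 2, a single arm often has all the richness it needs. A team can still change how fast that information is used.

Consider identical arms following multisines with a common period $T$. A *channel* consists of one robot and one first-order filter applied to its joint torques, as in composite adaptation [1], [19]. A robot may carry several channels. If channel $l$ uses robot $r_l$ and cutoff $\lambda_l>0$, its steady-state regressor is
$$
W_l(t)=\int_0^\infty\lambda_le^{-\lambda_l\tau}\,Y_{r_l}(t-\tau)\,d\tau .
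$$
With $L$ channels and gain $\gamma$, the prediction-error gradient law is
$$
\dot{\tilde a}=-\gamma G(t)\tilde a,\qquad G=\sum_{l=1}^LW_l^TW_l. \tag{8}
$$
Let $\Phi_\gamma$ be its transition matrix over one period. Its exponential convergence rate is $\chi(\gamma)=-T^{-1}\log\operatorname{spr}\Phi_\gamma$, where $\operatorname{spr}$ denotes the spectral radius.

### B. General Convergence Rates

It is well known that a large gain can slow a gradient estimator. The next result locates the transition for manipulators.

**Theorem 3 (Seven Channels).**

1. *Suppose each motion is articulated, satisfies (a) or (b), and spins every link. If $L\ge7$, then for almost every choice of cutoffs there is $\bar\alpha>0$ with $\chi(\gamma)\ge\bar\alpha\gamma$ for all $\gamma>0$. If the channels are on distinct robots, the same holds for arbitrary cutoffs and almost every choice of time shifts of the motions.*
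2. *If $Ln<d$, then $\chi(\gamma)\to0$ as $\gamma\to\infty$, for all $T$-periodic multisines and all cutoffs. This applies to every $L\le6$ when $n\ge7$ and the first two axes are not parallel.*

*Proof.* 1) Each $W_l$ is block triangular. Its $j$th diagonal block is the filtered row $y_j$, of length $d_j\le7$.

As $\lambda_l$ varies, the values of this row at $t=0$ span $\mathbb R^{d_j}$. Otherwise, uniqueness of the Laplace transform would contradict Remark 2. We can therefore choose $\lambda_1,\dots,\lambda_{d_j}$ in turn so that the corresponding rows are independent. Their determinant is a nonzero analytic function of the cutoffs, so it vanishes only on a null set.

The same argument applies to time shifts, since a filtered signal vanishes identically only if its input does.

Outside the union of these null sets over $j$, triangularity gives $G(0)>0$. By analyticity, $G(t)>0$ at all but finitely many times in each period. Hence $\bar\alpha=T^{-1}\int_0^T\lambda_{\min}(G)\,dt$ is positive, and (8) gives $\|\Phi_\gamma\|\le e^{-\gamma\bar\alpha T}$.

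2) Now $G(t)$ is analytic, periodic and always singular. By Rellich's theorem [20, Ch. II, §6], there is an analytic orthogonal projector $\Pi(t)\ne0$ that projects onto $\ker G(t)$ except at isolated times. By continuity, $\Pi$ is periodic and $G\Pi=0$.

Define Kato's transport [20, Ch. II, §4] by $\dot X=(\dot\Pi\Pi-\Pi\dot\Pi)X$ and $X(0)=\mathbf 1$. Then $X(t)$ is orthogonal and maps the range of $\Pi(0)$ onto that of $\Pi(t)$. For a unit vector $x_0$ in the range of $\Pi(0)$, the curve $z=Xx_0$ satisfies $Gz=0$ and $\Pi\dot z=0$.

Let $x$ solve (8) from $x_0$. Then $|x|\le1$ and $\int_0^Tx^TGx\,dt\le1/(2\gamma)$. There is a function $\beta(t)$, positive almost everywhere and independent of $\gamma$, with $G\ge\beta(\mathbf 1-\Pi)$. For each $\varepsilon>0$,
$$
\int_0^T|(\mathbf 1-\Pi)x|^2dt\le\operatorname{meas}\{t\in[0,T]:\beta(t)<\varepsilon\}+\frac1{2\gamma\varepsilon}.
$$
So this integral tends to zero as $\gamma\to\infty$. Since $\frac d{dt}(z^Tx)=\dot z^T(\mathbf 1-\Pi)x$, we get $z(T)^Tx(T)\to1$, and hence $x(T)\to z(T)$.

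Every limit point of the contractions $\Phi_\gamma$ thus maps the range of $\Pi(0)$ isometrically onto itself, and has spectral radius one. Continuity of the spectral radius gives $\chi(\gamma)\to0$.

Finally, if $n_1=1$ and $n\ge7$, then $d\ge7n-6>6n$. ∎

**Remark 4.** Part 1 carries over to the closed loop. Use the composite law
$$
\dot{\hat a}=-\gamma\Big(\sum_rY_r^Ts_r+\sum_lW_l^Te_l\Big),\qquad e_l=W_l\tilde a,
$$
with online regressors. Take damping $K_D=\gamma K_0$, where $K_0\ge kH$ for the mass matrix $H$ and some $k>0$. The function $V=\frac12\sum_rs_r^THs_r+\frac1{2\gamma}|\tilde a|^2$ satisfies
$$
\dot V\le-2\gamma\min\{k,\lambda_{\min}(G_{\rm online})\}\,V .
$$
Tracking errors tend to zero by the usual argument. The filtered regressors are obtained from $q$ and $\dot q$ through stable filters [1, Sec. VI-A], so $G_{\rm online}-G\to0$. From every initial condition, the asymptotic decay rate of $V$ is therefore at least a fixed positive multiple of $\gamma$.

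## VII. Examples

**A common load.** Three nonsingular six-axis robots follow stop-and-go motions. Each rocks its copy of the load periodically about one direction fixed in the load, while translating it in any way. By Theorem 1, all ten parameters are collectively excited exactly when the three directions are not coplanar. No two of the robots suffice, whatever their translations.

**A seven-axis arm.** An arm with a vertical first axis and perpendicular consecutive axes has $d=43$. By Theorem 2, *every* multisine that moves all seven joints excites all 43 parameters. Suppose identical copies perform one straight sinusoidal stroke that moves every joint, with generic phases and one filter each. Six copies supply at most 42 equations at a time, and the rate of (8) tends to zero at high gain. With seven copies, the rate grows without bound.

**An arbitrary arm.** Suppose that at some instant all joints turn in their positive directions, as oriented in Section II. The motion is then articulated, the numbers $D_j$ increase strictly for that velocity, and (6) fails. Every admissible motion with this property is sufficiently rich, on every arm and about every posture.

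**A locked elbow.** Articulation cannot simply be dropped. A horizontal planar two-link arm has four base parameters. With the elbow locked, both links still spin. However, $\tau_1$ is a multiple of $\ddot q_1$, and $\tau_2$ is a combination of $\ddot q_1$ and $\dot q_1^2$. At most three parameters are excited.

## VIII. Conclusion

For the motions considered here, collective sufficient richness reduces to a statement about rotation. A common load must turn about three independent directions somewhere in the team. In an articulated motion of an entire arm, under the conditions of Theorem 2, the only possible loss is the axial inertia of one link that does not spin. For the arms and motions covered by both parts of Theorem 3, seven channels separate learning that accelerates with the gain from learning that stalls.

Theorem 2 gives no lower bound on the excitation level, which can be very small, so trajectory optimization remains useful. We have not classified all non-articulated motions of entire arms, and we do not know whether the exceptional speeds in Theorem 2 ever occur. Friction, rotor inertia and prismatic joints also remain to be treated.
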